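\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bp}{\boldsymbol\varphi}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bx}{\boldsymbol\xi}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\D}{\mathcal D_h}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Inconsistency and Bias Analysis of the Closed-loop SRIVC Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closed-loop SRIVC estimator is studied for a stable scalar plant of known order under a known, proper and stabilising continuous-time controller. The reference is a held stationary sequence that is uncorrelated with the noise. We prove that the estimator is inconsistent at all sampling periods $h$ outside a discrete set. This holds for every such loop in which the transfer function from the reference to the plant input is not constant, and for every fixed reference sequence that is persistently exciting of order four. No bound on the interpolation error is needed. If the reference spectrum has a sufficiently rich limit as $h\to0$, then the iterations converge locally for small $h$ and long records. The asymptotic bias is then $h\bb+o(h)$ for a zero-order hold and $h^2\bb+o(h^2)$ for a first-order hold, with an explicit $\bb$ in each case. Exceptional periods do occur: for a white reference added to the plant input, a strictly proper minimum-phase plant and any small $h$, some non-zero stable controller makes the locally initialised estimator consistent.
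\end{abstract}

\section{Problem Formulation}

Let a scalar plant $G^*(p)$ be operated with a known continuous-time controller $C(p)=F(p)/L(p)$, so that
\begin{equation*}
\mathcal S\colon\begin{cases}
y(t)=G^*(p)u(t)+v(t)\\
u(t)=r_1(t)+C(p)\big(r_2(t)-y(t)\big),
\end{cases}
\end{equation*}
where $p$ is the differential operator and $v$ is noise. One of $r_1$ and $r_2$ is zero. The other, denoted by $r$, is generated from its values at $t_k=kh$ by a zero-order hold (ZOH) or by a first-order hold (FOH, i.e.\ linear interpolation). We put $\nu=1$ for the ZOH and $\nu=2$ for the FOH. The plant is to be estimated from the samples of $r$, $u$ and $y$ at $t_1,\dots,t_N$.

The model is
\begin{equation*}
G_{\bt}(p)=\frac{B_{\bt}(p)}{A_{\bt}(p)}=\frac{b_0p^m+\dots+b_m}{a_1p^n+\dots+a_np+1},\qquad
\bt=[a_1\ \dots\ a_n\ \ b_0\ \dots\ b_m]^\top\in\mathbb R^d,
\end{equation*}
with $n\ge1$, $n\ge m$ and $d=n+m+1$. Let $\Theta$ be the open set on which $a_1\ne0$, $1+G_{\bt}(\infty)C(\infty)\ne0$, and both $A_{\bt}$ and $A_{\bt}L+B_{\bt}F$ are Hurwitz. The modelled transfer function from $r$ to $u$ is
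\begin{equation*}
W_{\bt}=\frac{1}{1+G_{\bt}C}\quad\text{if }r=r_1,\qquad
W_{\bt}=\frac{C}{1+G_{\bt}C}\quad\text{if }r=r_2 .
\end{equation*}
Put $\mathbf H_{\bt}=W_{\bt}\nabla_{\bt}G_{\bt}$. At the true parameter $\bt^*$ we write $G^*=B^*/A^*$, $W$ and $\mathbf H$.

For a stable proper transfer function $H$, let $\D[H]$ be its discrete-time equivalent for the hold of the reference. We identify $\D[H]$ with its impulse response in $\ell^1$, written as a power series in the backward shift $x$, and we put $\delta=1-x$. The sampled signals are
\begin{equation}\label{eq:data}
u(t_k)=\D[W]r(t_k)+v_u(t_k),\qquad y(t_k)=\D[G^*W]r(t_k)+v_y(t_k),
\end{equation}
where $v_u$ and $v_y$ are the contributions of the noise.

The closed-loop simplified refined instrumental variable estimator for continuous-time systems (CLSRIVC), in the form analysed in~\cite{Pan2021}, uses the regressor
\begin{equation*}
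\bp_f=\Big[-\D\big[\tfrac{p^n}{A_{\bt}}\big]y\ \ \dots\ \ -\D\big[\tfrac{p}{A_{\bt}}\big]y\quad
\D\big[\tfrac{p^m}{A_{\bt}}\big]u\ \ \dots\ \ \D\big[\tfrac{1}{A_{\bt}}\big]u\Big]^\top,
\end{equation*}
the instrument $\hat\bp_f=\D[\mathbf H_{\bt}]r$ and the filtered output $y_f=\D[1/A_{\bt}]y$. In these filters the data before $t_1$ are set to zero. With
\begin{equation*}
\hat{\mathbf R}_N(\bt)=\frac1N\sum_{k=1}^N\hat\bp_f(t_k)\bp_f^\top(t_k),\qquad
\hat{\mathbf f}_N(\bt)=\frac1N\sum_{k=1}^N\hat\bp_f(t_k)\big(y_f(t_k)-\bp_f^\top(t_k)\bt\big),
\end{equation*}
one iteration solves
\begin{equation}\label{eq:iter}
\hat{\mathbf R}_N(\bt_j)(\bt_{j+1}-\bt_j)=\hat{\mathbf f}_N(\bt_j),
\end{equation}
and the estimate is the converging point of the iterations.

Pan, Welsh, Gonz\'alez and Rojas~\cite[Theorem~1]{Pan2021} state that this estimator is generically inconsistent. They assume a stable controller, excitation of order at least $n+\max(n+\deg L,m+\deg F)+1$, a lower bound on the sampling frequency and a norm bound on the interpolation error. The same authors~\cite{Gonzalez2024} later obtained generic inconsistency for both the SRIVC and CLSRIVC estimators, and showed that generic consistency can be achieved with a discrete-time controller. The argument in~\cite{Pan2021} follows the open-loop one in~\cite[Corollary~3]{Pan2020}. It reduces the question to the correlation between the instrument and an interpolation error, and this correlation is then taken, without proof, to be non-zero in general. Errors caused by a wrong intersample assumption were discussed earlier in~\cite{Schoukens1994}. It is observed in~\cite{Pan2020}, without a rate, that the bias generally decreases with the sampling period.

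We start from the same reduction. Theorem~\ref{thm:main} proves that the correlation is non-zero outside a discrete set of periods, for each individual loop with a non-constant $W$. It needs no norm bound, no sampling condition and no stability of the controller, and it needs excitation of order at most four. Theorem~\ref{thm:bias} gives the convergence of the iterations and the leading term of the bias under fast sampling. Theorem~\ref{thm:exc} shows that the exceptional periods cannot be removed. We are not aware of earlier proofs of these statements.

The use of analytic functions to establish generic properties is taken from~\cite{Soderstrom1983,Pan2020}. Slow and fast sampling limits of hold equivalents are classical~\cite{Astrom1984}, as is the delta operator~\cite{Middleton1990} used in Lemma~\ref{lem:fast}.

\section{Theoretical Analysis}

\begin{assumption}\label{A1}
The controller is proper, and $G^*=G_{\bt^*}$ for some $\bt^*\in\Theta$ with $A^*$ and $B^*$ coprime.
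\end{assumption}

\begin{assumption}\label{A2}
At each sampling period considered, the sequences $r$, $v_u$ and $v_y$ are jointly stationary with finite second moments, and $\mathbb E\{r(t_k)v_u(t_l)\}=\mathbb E\{r(t_k)v_y(t_l)\}=0$ for all $k,l$. The sample second moments of $(r,u,y)$ at every lag converge almost surely to their expectations.
\end{assumption}

\begin{assumption}\label{A3}
The spectral measure $\mu$ of the reference sequence on the unit circle does not depend on $h$. Its support has at least $\min(n+2,4)$ points, i.e.\ the sequence is persistently exciting of that order.
\end{assumption}

Assumption~\ref{A1} allows integral action. Assumption~\ref{A2} holds, for example, if $v$ is a held zero-mean sequence independent of $r$, and the pair is stationary and ergodic with finite variance. Assumption~\ref{A3} describes one sequence played at different rates. The three lemmas used below are stated and proved in the Appendix.

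For real $X,Y\in\ell^1$, define the continuous bilinear form
\begin{equation*}
\langle X,Y\rangle=\mathbb E\{Xr(t_k)\,Yr(t_k)\}=\int\re\{\overline XY\}\,d\mu ,
\end{equation*}
which is applied entrywise to vectors. The interpolation error is described by
\begin{equation*}
\Delta_h(X,Y)=\D[XY]-\D[X]\D[Y].
\end{equation*}
This expression is bilinear in the transfer functions $X$ and $Y$, and it vanishes if either is constant.

Note that $y_f-\bp_f^\top\bt=y-\D[G_{\bt}]u$. By~\eqref{eq:data} and Lemma~\ref{lem:basic}, $\hat{\mathbf R}_N$ and $\hat{\mathbf f}_N$ converge to
\begin{equation}\label{eq:limits}
\mathbf R_h(\bt)=\langle\D[\mathbf H_{\bt}],\boldsymbol\phi_{h,\bt}^\top\rangle,\qquad
\mathbf f_h(\bt)=\big\langle\D[\mathbf H_{\bt}],\,\D[G^*W]-\D[G_{\bt}]\D[W]\big\rangle ,
\end{equation}
where $\boldsymbol\phi_{h,\bt}$ has the entries $-\D[p^l/A_{\bt}]\D[G^*W]$, $l=n,\dots,1$, and $\D[p^l/A_{\bt}]\D[W]$, $l=m,\dots,0$. In particular,
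\begin{equation}\label{eq:fstar}
\mathbf f_h(\bt^*)=\langle\D[\mathbf H],\Delta_h(G^*,W)\rangle .
\end{equation}

A linear combination of the entries of $\nabla_{\bt}G_{\bt}$ at $\bt^*$ has the form $(B_1A^*-A_1B^*)/(A^*)^2$, where $\deg B_1\le m$, $\deg A_1\le n$ and $A_1(0)=0$. If it vanishes, then $A^*$ divides $A_1$, which forces $A_1=B_1=0$. By counting dimensions, the entries of $\mathbf H$ therefore span
\begin{equation}\label{eq:space}
\mathcal H=\big\{WP/(A^*)^2\colon P\text{ is a real polynomial with }\deg P<d\big\}.
\end{equation}
This is the Sylvester matrix argument of~\cite{Pan2021}. Define the set of exceptional sampling periods by
\begin{equation*}
\mathcal E=\{h>0\colon\mathbf f_h(\bt^*)=\mathbf 0\}.
\end{equation*}
Thus $h\in\mathcal E$ if and only if $\langle\D[H],\Delta_h(G^*,W)\rangle=0$ for all $H\in\mathcal H$.

\begin{theorem}[Inconsistency]\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A3} hold. For either hold, and for either $r=r_1$ or $r=r_2$, the following statements are true.
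\begin{enumerate}
\item If $W$ is constant, then $\mathcal E=(0,\infty)$. Otherwise, $\mathcal E$ has no accumulation point in $(0,\infty)$.
\item For each $h\notin\mathcal E$ there is a deterministic $\rho>0$ such that, almost surely for all large $N$, every solution of~\eqref{eq:iter} satisfies
\begin{equation*}
\|\bt_j-\bt^*\|\le\rho\quad\Longrightarrow\quad\|\bt_{j+1}-\bt_j\|\ge\rho .
\end{equation*}
Hence every converging point is at distance at least $\rho$ from $\bt^*$, and the CLSRIVC estimator is inconsistent for every initialisation.
\end{enumerate}
\end{theorem}

For a strictly proper plant and $r=r_1$, $W$ is constant only if $C=0$. The theorem then gives inconsistency outside a discrete set for every non-zero controller.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Statement 1]
If $W$ is constant, then $\Delta_h(G^*,W)=0$. Suppose that $W$ is not constant. By Lemma~\ref{lem:basic}, the vector~\eqref{eq:fstar} is analytic in $h\in(0,\infty)$, so it suffices to find one period outside $\mathcal E$. We find it by letting $h\to\infty$ along a sequence provided by Lemma~\ref{lem:slow}. That lemma is applied to finitely many fixed spaces below, so one sequence serves for all of them. All limits of filters are in $\ell^1$.

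\emph{Step 1: slow sampling of one filter.} Let $H$ be stable and proper, and strictly proper if $\nu=1$. Its step response ($\nu=1$) is $H(0)+\eta_H(t)$, and its ramp response ($\nu=2$) is $H(0)t+H'(0)+\eta_H(t)$. Here $\eta_H$ is a decaying exponential polynomial, in which a pole $\lambda$ of $H$ of multiplicity $l$ contributes $e^{\lambda t}$ times a polynomial of degree $l-1$. Both responses vanish at $t=0$. The sampled step and ramp are $1/\delta$ and $hx/\delta^2$. Dividing the sampled response by the sampled input gives
\begin{equation}\label{eq:slow}
\D[H]=\chi\Big(\sum_{l=0}^{\nu-1}H^{(l)}(0)h^{-l}\delta^l+h^{1-\nu}\delta^\nu Z_h\eta_H\Big),\qquad
Z_h\eta:=\sum_{k\ge1}\eta(kh)x^{k-1},
\end{equation}
where $\chi=x^{2-\nu}$. The norm of $Z_h\eta_H$ tends to zero exponentially.

For a non-constant $H$, let $s(H)$ be the smaller of $\nu$ and the order of the zero of $H$ at $p=0$. Then
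\begin{equation}\label{eq:lead}
\D[H]=c_H(h)\big(\chi\delta^{s(H)}+o(1)\big)
\end{equation}
with a real $c_H(h)\ne0$. If $l=s(H)<\nu$, this holds with $c_H=H^{(l)}(0)h^{-l}$. If $s(H)=\nu$, it holds with $c_H=h^{1-\nu}\eta_H(h)$, by Lemma~\ref{lem:slow} applied to the span of $\eta_H$.

\emph{Step 2: limits of the instruments.} Let $\mathcal L$ be the linear space of all limits of $\D[H_h]$, where $H_h\in\mathcal H$ may depend on $h$. Put $s=s(W)$ and $d_0=\min(d,2n)\ge2$. We claim that
\begin{equation}\label{eq:L}
\chi\delta^s\Pi\in\mathcal L\quad\text{for every real polynomial $\Pi(x)$ with }\deg\Pi<d_0 .
\end{equation}
The functions $H=WP/(A^*)^2$ with $\deg P<d_0$ are strictly proper. For $0\le l<\nu-s$, the choice $P=p^l$ in~\eqref{eq:lead} gives $\chi\delta^{s+l}\in\mathcal L$. The functions for which $p^{\nu-s}$ divides $P$ form a space of dimension $d_0-\nu+s$. On this space, $H\mapsto\eta_H$ is injective and $\D[H]=h^{1-\nu}\chi\delta^\nu Z_h\eta_H$. By Lemma~\ref{lem:slow}, $\mathcal L$ contains $\chi\delta^\nu$ times every polynomial of degree less than $d_0-\nu+s$. These two families span the space in~\eqref{eq:L}.

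\emph{Step 3: limit of the interpolation error.} Put
\begin{equation*}
(X,Y)=\begin{cases}\big(G^*-G^*(\infty),\ W-W(\infty)\big)&\text{if }\nu=1,\\
\big(G^*-G^*(0),\ W-W(0)\big)&\text{if }\nu=2.\end{cases}
\end{equation*}
Then $\Delta_h(G^*,W)=\Delta_h(X,Y)$. The functions $X$, $Y$ and $XY$ are non-zero and vanish at $\infty$ if $\nu=1$ and at $0$ if $\nu=2$, so~\eqref{eq:lead} applies to them. The integers $\sigma_X=s(X)-\nu+1$ and $\sigma_Y=s(Y)-\nu+1$ belong to $\{0,1\}$. Let $\sigma=\sigma_X+\sigma_Y$. We show that, along a subsequence, suitable real multiples of $\Delta_h(X,Y)$ converge to
\begin{equation}\label{eq:Lambda}
\Lambda=\chi\delta^\nu\Pi_0,\qquad\text{where $\Pi_0\ne0$ is a real polynomial with }\deg\Pi_0\le\sigma .
\end{equation}

Suppose that $\sigma=0$. If $\nu=1$, then $\Delta_h(X,Y)\to X(0)Y(0)(x-x^2)$. If $\nu=2$, then $\D[XY]$ is exponentially small and $h^2\Delta_h(X,Y)\to-X'(0)Y'(0)\delta^2$. Both limits have the form~\eqref{eq:Lambda}.

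Suppose that $\sigma\ge1$. Then $s(XY)=\nu$, and
\begin{equation*}
\Delta_h(X,Y)=c_{XY}\big(\chi\delta^\nu+o(1)\big)-c_Xc_Y\big(\chi\delta^\nu\Pi_1+o(1)\big),
\end{equation*}
where $\Pi_1=x\delta^{\sigma-1}$ if $\nu=1$ and $\Pi_1=\delta^\sigma$ if $\nu=2$. Divide by the Euclidean norm of $(c_{XY},c_Xc_Y)$, and take a subsequence on which the normalised pair tends to a unit vector $(c_1,c_2)$. This gives~\eqref{eq:Lambda} with $\Pi_0=c_1-c_2\Pi_1$, which is non-zero because $\deg\Pi_1=\sigma\ge1$.

\emph{Step 4: the degree of $\Pi_0$.} We claim that
\begin{equation}\label{eq:deg}
\deg\Pi_0\le\min(n,\,2,\,d_0-\nu).
\end{equation}
If $n\ge2$ and $m\ge1$, then $d_0\ge4$ and $\sigma\le2$. If $n\ge2$ and $m=0$, then $d_0\ge3$. In this case $X(0)=b_0^*\ne0$ for $\nu=1$ and $X'(0)=-b_0^*a_n^*\ne0$ for $\nu=2$, since $A^*$ is Hurwitz. Hence $\sigma_X=0$ and $\sigma\le1$. This proves~\eqref{eq:deg} for $n\ge2$.

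If $n=1$, then $d_0=2$ and $X$ is a non-zero multiple of $p^{\nu-1}/A^*$. Again $\sigma_X=0$, so only the case $\nu=2$, $\sigma_Y=1$ remains. Since $X$ has no zero in the open left half-plane, every pole of $Y$ is a pole of $XY$ with at least the same multiplicity. The envelopes defined before Lemma~\ref{lem:slow} therefore satisfy $\bar\eta_Y=O(\bar\eta_{XY})$, and Statement~2 of that lemma gives
\begin{equation*}
\frac{c_Xc_Y}{c_{XY}}=\frac{X'(0)\,\eta_Y(h)}{h\,\eta_{XY}(h)}=O(1/h).
\end{equation*}
Thus $c_2=0$ and $\Pi_0$ is constant, as required.

\emph{Step 5: a non-zero correlation.} By~\eqref{eq:deg}, $\Lambda$ has at most $\min(n+1,3)$ distinct zeros on the unit circle. Assumption~\ref{A3} gives $\langle\Lambda,\Lambda\rangle>0$. If $s=\nu$, then $\Lambda\in\mathcal L$ by~\eqref{eq:L}. If $s<\nu$, then $\Lambda/\delta=\chi\delta^s\cdot\delta^{\nu-1-s}\Pi_0$ belongs to $\mathcal L$ by~\eqref{eq:L} and~\eqref{eq:deg}. Since $\re\delta=|\delta|^2/2$ on the unit circle,
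\begin{equation*}
\langle\Lambda/\delta,\Lambda\rangle=\int|\Lambda/\delta|^2\re\delta\,d\mu=\tfrac12\langle\Lambda,\Lambda\rangle>0 .
\end{equation*}
In both cases some element of $\mathcal L$ is not orthogonal to $\Lambda$. By continuity, $\langle\D[H_h],\Delta_h(G^*,W)\rangle\ne0$ for some $h$ and some $H_h\in\mathcal H$. This period is not in $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Statement 2]
Let $\epsilon=\|\mathbf f_h(\bt^*)\|>0$. Choose a closed ball $\mathcal B\subset\Theta$ centred at $\bt^*$ and a constant $K$ such that $\|\mathbf f_h\|>\epsilon/2$ and $\|\mathbf R_h\|<K$ on $\mathcal B$. By Lemma~\ref{lem:basic}, the same bounds hold for $\hat{\mathbf f}_N$ and $\hat{\mathbf R}_N$, almost surely for large $N$. For $\bt_j\in\mathcal B$, equation~\eqref{eq:iter} then gives $\|\bt_{j+1}-\bt_j\|\ge\epsilon/(2K)$. Let $\rho$ be the smaller of this number and the radius of $\mathcal B$.
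\end{proof}

Generic inconsistency in the sense of Lebesgue measure is a consequence.

\begin{corollary}\label{cor:generic}
Fix $n$, $m$ and a reference satisfying Assumption~\ref{A3}. Let Assumption~\ref{A2} hold for the loops considered.
\begin{enumerate}
\item Fix any $h>0$ and the controller orders, with $L$ monic. Among the coefficient vectors of $(A^*,B^*,F,L)$ that satisfy Assumption~\ref{A1}, the estimator is inconsistent outside a relatively closed set of measure zero.
\item Fix any proper $C\ne0$. For all but countably many $h$, the same holds for the coefficients of $(A^*,B^*)$ alone.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases the admissible coefficients form an open set on which~\eqref{eq:fstar} is analytic. It suffices to show that~\eqref{eq:fstar} does not vanish identically on any connected component. If $C\ne0$ and $W$ is constant, then $G^*$ has the same poles as $1/C$. By perturbing $F$ if it is zero, and then $A^*$, we find a loop with non-constant $W$ in each component. There are countably many components, so removing the sets $\mathcal E$ of these loops proves Statement~2.

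For Statement~1, the loops $(G^*(\tau p),C(\tau p))$, $\tau>0$, all lie in the component of the chosen loop. The substitution $p\mapsto\tau p$ maps~\eqref{eq:space} onto the corresponding space of the new loop, and $\D[H(\tau p)]=\mathcal D_{h/\tau}[H]$. Hence $h$ is exceptional for the new loop if and only if $h/\tau\in\mathcal E$. By Theorem~\ref{thm:main}, this fails for some $\tau$.
\end{proof}

We now turn to the size of the bias. The reference may here depend on $h$, and Assumption~\ref{A3} is replaced by the following one. Let $\mu_h$ be the spectral measure of the reference in radians per second, on $[-\pi/h,\pi/h]$. Put $w(\omega)=(1+\omega^2)^{-1}$ if $m<n$, and $w(\omega)=1$ if $m=n$.

\begin{assumption}\label{A4}
There are constants $c_h>0$ and a symmetric measure $\mu_0$ on $\mathbb R$ such that $w\mu_0$ is finite and $c_hw\mu_h\to w\mu_0$ weakly as $h\to0$. The support of $|W(\ii\omega)|^2\mu_0$ has at least $d$ points.
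\end{assumption}

The convergence holds in two standard experiments. In the first, $r(t_k)$ are the samples of a mean-square continuous stationary process with spectral measure $\mu_0$, and $c_h=1$. In the second, $m<n$ and the reference is a fixed sequence, such as white noise, whose spectral density is bounded, and is continuous and positive at zero. Then $\mu_0$ can be taken as Lebesgue measure, by dominated convergence.

Write $\tilde X=X-X(\infty)$ and $\langle X,Y\rangle_0=\int\re\{\overline{X(\ii\omega)}Y(\ii\omega)\}\,d\mu_0$. Define
\begin{equation*}
\mathbf R_0(\bt)=\big\langle\mathbf H_{\bt},(A^*/A_{\bt})\mathbf H^\top\big\rangle_0,\qquad
\Theta_0=\{\bt\in\Theta\colon\det\mathbf R_0(\bt)\ne0\}.
\end{equation*}
A non-zero polynomial of degree less than $d$ cannot vanish at $d$ points. Hence $\mathbf R_0(\bt^*)$ is positive definite, and $\Theta_0$ is an open neighbourhood of $\bt^*$. With $\kappa_1=1/2$ and $\kappa_2=-1/12$, put
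\begin{equation}\label{eq:beta}
\bb=\kappa_\nu\,\langle\mathbf H,\mathbf H^\top\rangle_0^{-1}\,\langle\mathbf H,\,p^\nu\tilde G^*\tilde W\rangle_0 .
\end{equation}
The proof below shows that these integrals are finite.

\begin{theorem}[Convergence and asymptotic bias]\label{thm:bias}
Let Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold, and let $\mathcal K\subset\Theta_0$ be compact. There are $h_0,K>0$ and deterministic vectors $\bar\bt_h$, $0<h<h_0$, with the following properties.
\begin{enumerate}
\item Fix $h<h_0$. Almost surely for all large $N$, the iterations~\eqref{eq:iter} are well defined for every $\bt_0\in\mathcal K$ and converge to one point $\hat\bt_N$, with
\begin{equation*}
\|\bt_{j+1}-\hat\bt_N\|\le Kh^\nu\|\bt_j-\hat\bt_N\|,\qquad j\ge1 .
\end{equation*}
Moreover, $\hat\bt_N\to\bar\bt_h$ almost surely, and $\bar\bt_h=\bt^*$ if and only if $\mathbf f_h(\bt^*)=\mathbf 0$.
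\item As $h\to0$, $\ \bar\bt_h=\bt^*+h^\nu\bb+o(h^\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Enlarge $\mathcal K$ so that it contains a closed ball $\mathcal B\subset\Theta_0$ centred at $\bt^*$. We have $y_f-\bp_f^\top\bt^*=\D[A^*/A_{\bt}]y-\D[B^*/A_{\bt}]u$ and $(A^*/A_{\bt})G^*W=(B^*/A_{\bt})W$. Where $\mathbf R_h$ is invertible, the limiting iteration map is therefore
\begin{align*}
\mathbf T_h(\bt)&:=\bt+\mathbf R_h(\bt)^{-1}\mathbf f_h(\bt)=\bt^*+\mathbf R_h(\bt)^{-1}\mathbf e_h(\bt),\\
\mathbf e_h(\bt)&:=\big\langle\D[\mathbf H_{\bt}],\ \Delta_h(B^*/A_{\bt},W)-\Delta_h(A^*/A_{\bt},G^*W)\big\rangle .
\end{align*}

If $m<n$, then $\mathbf H_{\bt}$ is strictly proper, and each entry of $\boldsymbol\phi_{h,\bt}$ has a factor $\D[H]$ with $H$ strictly proper. Hence, for both $m<n$ and $m=n$, Lemma~\ref{lem:fast} bounds the integrands of $\mathbf R_h$ and $h^{-\nu}\mathbf e_h$ by a constant times $w(\omega)$, uniformly on $\mathcal K$. By the product rule and Lemma~\ref{lem:basic}, the same bound holds for their first derivatives in $\bt$. The integrands converge uniformly for $\bt\in\mathcal K$ and bounded $\omega$. Their limits are continuous in $(\omega,\bt)$ and obey the same bound.

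By Assumption~\ref{A4}, the measures $c_hw\mu_h$ have bounded mass and uniformly small tails as $h\to0$. It follows that
\begin{equation*}
c_h\mathbf R_h\to\mathbf R_0,\qquad c_hh^{-\nu}\mathbf e_h\to\mathbf e_0
\end{equation*}
uniformly on $\mathcal K$, with bounded first derivatives. The function $\mathbf e_0$ is continuous, and $\mathbf e_0(\bt^*)=\kappa_\nu\langle\mathbf H,p^\nu\tilde G^*\tilde W\rangle_0$ because $\Delta_h(1,G^*W)=0$. For small $h$, the matrix $\mathbf R_h$ is thus invertible on $\mathcal K$, and
\begin{equation}\label{eq:T}
\mathbf T_h=\bt^*+h^\nu\mathbf g_h,\qquad \mathbf g_h\to\mathbf R_0^{-1}\mathbf e_0\ \text{ uniformly on }\mathcal K,
\end{equation}
where $\|\mathbf g_h\|$ and $\|\partial\mathbf g_h/\partial\bt\|$ are at most some constant $K/2$.

Choose $h_0$ so that, for $h<h_0$, $Kh^\nu\le1/2$ and $\mathbf T_h$ maps $\mathcal K$ into the concentric ball with half the radius of $\mathcal B$. Then $\mathbf T_h$ has a unique fixed point $\bar\bt_h$ in $\mathcal B$, which equals $\bt^*$ exactly when $\mathbf f_h(\bt^*)=\mathbf 0$. The identity $\bar\bt_h=\bt^*+h^\nu\mathbf g_h(\bar\bt_h)$ gives first $\bar\bt_h\to\bt^*$ and then Statement~2.

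Now fix $h<h_0$. By Lemma~\ref{lem:basic}, the map $\hat{\mathbf T}_N(\bt)=\bt+\hat{\mathbf R}_N(\bt)^{-1}\hat{\mathbf f}_N(\bt)$ is almost surely defined on $\mathcal K$ for large $N$, and it converges to $\mathbf T_h$ uniformly with its first derivatives. Eventually it maps $\mathcal K$ into $\mathcal B$ and has Lipschitz constant at most $Kh^\nu\le1/2$ on $\mathcal B$. The contraction mapping theorem gives $\hat\bt_N$ and the stated rate. Finally, $\|\hat\bt_N-\bar\bt_h\|\le2\sup_{\mathcal B}\|\hat{\mathbf T}_N-\mathbf T_h\|\to0$.
\end{proof}

In particular, a constant $W\ne0$ gives consistency under the conditions of Theorem~\ref{thm:bias}. The next result shows that the order $h^\nu$ is otherwise attained.

\begin{corollary}\label{cor:order}
Let the assumptions of Theorem~\ref{thm:bias} hold.
\begin{enumerate}
\item If $m<n$, $r=r_1$, and $C(\ii\omega)$ is finite with positive real part for all real $\omega\ne0$, then $\bb\ne\mathbf 0$. This covers P, PI, lead and lag controllers with positive gains.
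\item If $m<n$, $r=r_2$ and $C$ is strictly proper, then $\bb\ne\mathbf 0$.
\item For any loop with non-constant $W$ there is an $\omega_0>0$ such that adding a mass $a\ge0$ to $\mu_0$ at each of $\pm\omega_0$ gives $\bb\ne\mathbf 0$ for all but at most one value of $a$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:space} and~\eqref{eq:beta}, it suffices to find $P$ with $\deg P\le n+m$ for which
\begin{equation*}
I(P)=\kappa_\nu\big\langle WP/(A^*)^2,\,p^\nu\tilde G^*\tilde W\big\rangle_0\ne0 .
\end{equation*}
In Statement~1, $\tilde G^*=G^*$ and $\tilde W=-G^*CW$. The choice $P=p^{2-\nu}(B^*)^2$ gives
\begin{equation*}
I(P)=-|\kappa_\nu|\int_{\omega\ne0}\omega^2|G^*|^4\,\re C\ |W|^2d\mu_0 .
\end{equation*}
In Statement~2, $\tilde W=W$. Take $P=pB^*(A^*)'$ if $\nu=1$ and $P=A^*B^*$ if $\nu=2$. Then $I(P)$ equals
\begin{equation*}
\frac12\int\omega^2|G^*|^2\re\frac{(A^*)'}{A^*}\ |W|^2d\mu_0
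\qquad\text{or}\qquad
\frac1{12}\int\omega^2|G^*|^2|W|^2d\mu_0 ,
\end{equation*}
respectively. Here $\re\{(A^*)'/A^*\}>0$ on the imaginary axis because $A^*$ is Hurwitz. All three integrals are non-zero, since $\omega B^*(\ii\omega)$ has at most $m+1<d$ zeros.

For Statement~3, choose $\omega_0$ so that $W\tilde G^*\tilde W$ is non-zero at $\ii\omega_0$. For $P=1$ or for $P=p$, the integrand of $I(P)$ is non-zero at $\omega_0$, and it is even in $\omega$. Thus $I(P)$ is an affine function of $a$ with non-zero slope.
\end{proof}

For $m<n$, a ZOH and a proportional controller $C=k$, the function $\frac12p\tilde G^*\tilde W=-\frac k2p(G^*)^2W$ itself lies in $\mathcal H$. The leading bias then does not depend on the reference:
\begin{equation*}
G_{\bar\bt_h}(p)=G^*(p)-\frac{kh}{2}\,p\,G^*(p)^2+o(h).
\end{equation*}
This can be checked directly for $G^*=b/(ap+1)$. For small $h$, the ratio $\D[G^*W]/\D[W]$ is the ZOH equivalent of $b/(\bar ap+1)$, where $1-e^{-h/\bar a}=(1-e^{-(1+kb)h/a})/(1+kb)$. Hence $\bar a=a+kbh/2+O(h^2)$.

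It remains to show that the exceptional set in Theorem~\ref{thm:main} can be non-empty, even for a stable controller and a reference that is persistently exciting of every order.

\begin{theorem}[Consistency at exceptional periods]\label{thm:exc}
Let $G^*=B^*/A^*$ be stable with $\deg A^*=n>m$, and let $B^*(p)$ be coprime with both $A^*(p)$ and $A^*(-p)$. Let $r=r_1$ be a white sequence with positive variance. For either hold and every sufficiently small $h$, there is a stable, strictly proper controller $C\ne0$ such that Assumption~\ref{A1} holds and $h\in\mathcal E$. Under Assumption~\ref{A2}, the iterations started in a fixed ball around $\bt^*$ then converge, almost surely for large $N$, and their limit tends to $\bt^*$ almost surely.
\end{theorem}

\begin{proof}
Assumption~\ref{A4} holds with Lebesgue measure as $\mu_0$. For $\lambda>0$, let
\begin{equation*}
\mathbf v(\lambda)=\big\langle\nabla_{\bt}G_{\bt}|_{\bt^*},\ p^\nu(G^*)^2/(p+\lambda)\big\rangle_0 .
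\end{equation*}
These vectors span $\mathbb R^d$. Otherwise there would be a polynomial $P\ne0$ with $\deg P\le n+m<2n$ such that, for all $\lambda>0$,
\begin{equation*}
\int\frac{U(\ii\omega)}{\ii\omega+\lambda}\,d\omega=0,\qquad
U(p)=\frac{P(-p)\,p^\nu B^*(p)^2}{A^*(-p)^2A^*(p)^2}.
\end{equation*}
The function $U$ is strictly proper. Write $U=U_-+U_+$, where the two terms are strictly proper with poles in the left and right half-planes, respectively. Closing the contour to the right for $U_-$ and to the left for $U_+$ shows that the integral equals $2\pi U_+(-\lambda)$. Hence $U_+=0$. By coprimality, $A^*(-p)^2$ divides $P(-p)$, which contradicts $\deg P<2n$.

Choose distinct $\lambda_0,\dots,\lambda_d>0$ such that the vectors $\mathbf v(\lambda_l)$ span $\mathbb R^d$, and put
\begin{equation*}
C_{\bx}(p)=\sum_{l=0}^d\frac{\xi_l}{p+\lambda_l},\qquad L(p)=\prod_{l=0}^d(p+\lambda_l).
\end{equation*}
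Assumption~\ref{A1} holds for all small $\bx\in\mathbb R^{d+1}$. Regard~\eqref{eq:fstar} as an analytic function of $\bx$. At $\bx=\mathbf 0$ we have $W=1$ and $\Delta_h(G^*,W)=0$, so this function vanishes. Its derivative with respect to $\xi_l$ at that point is
\begin{equation*}
-\big\langle\D[\nabla_{\bt}G_{\bt}|_{\bt^*}],\ \Delta_h\big(G^*,G^*/(p+\lambda_l)\big)\big\rangle .
\end{equation*}
After multiplication by $c_hh^{-\nu}$, this tends to $-\kappa_\nu\mathbf v(\lambda_l)$ by Lemma~\ref{lem:fast} and dominated convergence. The Jacobian therefore has rank $d$ for small $h$. For each such $h$, the implicit function theorem gives arbitrarily small $\bx\ne\mathbf 0$ with $\mathbf f_h(\bt^*)=\mathbf 0$. The corresponding controllers are non-zero.

Finally, apply~\eqref{eq:T} at $\bx=\mathbf 0$. There is a closed ball $\mathcal B$ centred at $\bt^*$ on which, for small $h$, $\mathbf R_h$ is invertible and $\|\partial\mathbf T_h/\partial\bt\|\le1/8$. Fix such an $h$. By continuity, for small $\bx$ the ball still lies in $\Theta$, $\mathbf R_h$ remains invertible, and the bound holds with $1/4$. For the values of $\bx$ found above, $\mathbf T_h$ fixes $\bt^*$, and so it maps $\mathcal B$ into the ball with a quarter of its radius. The last paragraph of the proof of Theorem~\ref{thm:bias} now applies with $\mathcal K=\mathcal B$, $\bar\bt_h=\bt^*$ and Lipschitz constant $1/2$.
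\end{proof}

Exact reconstruction of the plant input is therefore not necessary for consistency, since the interpolation error can be uncorrelated with the instruments. By Theorem~\ref{thm:main}, this cancellation is lost under every sufficiently small change of the sampling period. If Assumptions~\ref{A1}--\ref{A4} hold and $\bb\ne\mathbf 0$, as for a strictly proper plant with a white reference $r_1$ and a PI controller with positive gains, then Theorems~\ref{thm:main} and~\ref{thm:bias} show that every bounded set of periods contains only finitely many exceptional ones. We do not determine whether $\mathcal E$ can accumulate at zero in the remaining cases.

\section*{Appendix}

Call a family $H_{\bt}$ of proper transfer functions \emph{regular} if it is a ratio of polynomials with coefficients analytic in the parameter, and the denominator is Hurwitz of constant degree. The families $p^l/A_{\bt}$ ($l\le n$), $G_{\bt}$, $W_{\bt}$ and $\mathbf H_{\bt}$ are regular on $\Theta$, also jointly in the coefficients of the controller. Products and parameter derivatives of regular families are regular, and derivatives of strictly proper families are strictly proper.

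\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item For a regular family, $(h,\bt)\mapsto\D[H_{\bt}]$ is real analytic with values in $\ell^1$, and $\D$ commutes with differentiation in $\bt$.
\item Under Assumptions~\ref{A1} and~\ref{A2}, for each $h$ and almost surely, $\hat{\mathbf R}_N$ and $\hat{\mathbf f}_N$ converge to~\eqref{eq:limits}, together with their first derivatives, uniformly on compact subsets of $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A companion realisation $H=H(\infty)+\mathbf c(p\mathbf I-\mathbf A)^{-1}\mathbf b$ is analytic in the parameter, and $\mathbf A$ is Hurwitz. Integrating the state equation over one period gives
\begin{equation}\label{eq:ss}
\D[H]=H(\infty)+h\,\mathbf c(\mathbf I-xe^{\mathbf Ah})^{-1}\int_0^1e^{\mathbf A(1-\tau)h}\big(x+(\nu-1)\tau\delta\big)\,d\tau\ \mathbf b .
\end{equation}
The matrix $\mathbf I-xe^{\mathbf Ah}$ is invertible in the Banach algebra of matrices over $\ell^1$, and inversion is analytic there. This proves analyticity. The coefficients of $\D[H]$ are finite differences of the sampled step or ramp response. That response is a contour integral of $H(p)e^{pt}/p^\nu$, which may be differentiated under the integral sign. Statement~1 follows.

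For $X,Y\in\ell^1$, consider the bilinear form $N^{-1}\sum_{k=1}^NXr(t_k)\,Yy(t_k)$, with the data before $t_1$ set to zero. By the Cauchy--Schwarz and Young inequalities, its modulus is at most
\begin{equation*}
\|X\|_1\|Y\|_1\Big(\frac1N\sum_{k=1}^Nr(t_k)^2\Big)^{1/2}\Big(\frac1N\sum_{k=1}^Ny(t_k)^2\Big)^{1/2}.
\end{equation*}
Almost surely, these forms are thus uniformly bounded, and they converge to the stationary expectation whenever $X$ and $Y$ are polynomials. By density, they converge uniformly on compact subsets of $\ell^1\times\ell^1$. The same holds with $u$ in place of $y$. Each entry of $\hat{\mathbf R}_N$, $\hat{\mathbf f}_N$ and their derivatives is a finite sum of such forms, evaluated at filters that are continuous in $\bt$. The noise terms have zero expectation by Assumption~\ref{A2}, which leaves~\eqref{eq:limits}.
\end{proof}

Let $\mathcal X$ be the space of real functions that are finite linear combinations of terms $t^le^{\lambda t}$ with $\re\lambda<0$. The \emph{abscissa} of a non-zero $\eta\in\mathcal X$ is the largest value $\alpha$ of $\re\lambda$ that occurs. Its \emph{envelope} is $\bar\eta(t)=t^le^{\alpha t}$, where $l$ is the largest power that occurs with $\re\lambda=\alpha$. Thus $\eta=O(\bar\eta)$ as $t\to\infty$. Recall $Z_h$ from~\eqref{eq:slow}.

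\begin{lemma}\label{lem:slow}
Given finitely many finite-dimensional subspaces of $\mathcal X$, there is a sequence of periods $h\to\infty$ along which each of them, say $V$, has the following properties.
\begin{enumerate}
\item Every real polynomial $\Pi(x)$ with $\deg\Pi<\dim V$ is the $\ell^1$ limit of $Z_h\eta^h$ for some $\eta^h\in V$.
\item If $V$ is spanned by $\eta\ne0$, then $|\eta(h)|/\bar\eta(h)$ is bounded away from zero, and $Z_h\eta/\eta(h)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\dim V\ge1$. Take a basis of the elements of $V$ with the smallest abscissa, and extend it successively to the larger abscissae. This gives a basis $\eta_1,\dots,\eta_k$ with abscissae $\alpha_1\le\dots\le\alpha_k<0$. Let $e^{\alpha_it}g_i(t)$ be the sum of the terms of $\eta_i$ with $\re\lambda=\alpha_i$. By construction, the real entire functions $g_i$ are linearly independent within each block $I$ of indices with equal abscissa.

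Put $J(h)=\det[\eta_i(lh)]_{i,l=1}^k$ and $\alpha^\circ=\sum_ii\alpha_i$. By the rearrangement inequality, a permutation $\varsigma$ satisfies $\sum_i\varsigma(i)\alpha_i\le\alpha^\circ$, with equality exactly when it preserves every block. All exponents of $J$ therefore have real part at most $\alpha^\circ$, and the terms with real part $\alpha^\circ$ add up to
\begin{equation*}
e^{\alpha^\circ h}\prod_I\det[g_i(lh)]_{i,l\in I}.
\end{equation*}
No factor vanishes identically. Indeed, after invertible row operations, $g_i(t)=t^{o_i}+O(t^{o_i+1})$ with distinct orders $o_i$, $i\in I$. The coefficient of $h^{\sum o_i}$ in the factor is then $\det[l^{o_i}]_{i,l\in I}$. This is non-zero because, by Descartes' rule of signs, a non-zero polynomial with at most $|I|$ terms has fewer than $|I|$ positive roots. Hence $J\in\mathcal X$ is non-zero and has abscissa $\alpha^\circ$.

As $h\to\infty$, the ratio $J(h)/\bar J(h)$ differs by $o(1)$ from a non-zero finite sum of pure oscillations $ce^{\ii\omega h}$. The product of these sums over the given spaces is again such a sum, and it is non-zero since its factors are non-zero entire functions. Its mean square is therefore positive, so it is bounded away from zero along some sequence $h\to\infty$. Each factor is bounded, and hence is also bounded away from zero along this sequence. For each $V$ we obtain
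\begin{equation}\label{eq:J}
|J(h)|\ge c\,\bar J(h)\ge c\,e^{\alpha^\circ h},\qquad c>0 .
\end{equation}

Let $\eta^h\in V$ be the element whose values at $h,\dots,kh$ are the coefficients of $\Pi$. By Cramer's rule, for $s>k$ the value $\eta^h(sh)$ is a fixed linear combination of the ratios $J_{l,s}(h)/J(h)$. Here $J_{l,s}$ is obtained from $J$ by evaluating column $l$ at $sh$. Its column indices, in increasing order, satisfy $l_i\ge i$ and $l_k=s$. The rearrangement inequality gives, for $h\ge1$ and a constant $K$,
\begin{equation*}
|J_{l,s}(h)|\le K(sh)^Ke^{h\sum_il_i\alpha_i}\le K(sh)^Ke^{\alpha^\circ h}e^{(s-k)\alpha_kh}.
\end{equation*}
Together with~\eqref{eq:J}, this yields $\sum_{s>k}|\eta^h(sh)|\to0$, which is Statement~1. For $k=1$ we have $J=\eta$, and $\eta^h=\eta/\eta(h)$ when $\Pi=1$. This gives Statement~2.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $H$, $X$ and $Y$ be regular families with the parameter in a compact set. Evaluate all filters at $x=e^{-\ii\omega h}$, and put $\varrho=1/(1+|\omega|)$. The following hold uniformly in the parameter as $h\to0$.
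\begin{enumerate}
\item Uniformly for bounded $\omega$, $\D[H]\to H(\ii\omega)$ and $h^{-\nu}\Delta_h(X,Y)\to\kappa_\nu(\ii\omega)^\nu\tilde X(\ii\omega)\tilde Y(\ii\omega)$.
\item Uniformly for $|\omega|\le\pi/h$, $\D[H]$ and $h^{-\nu}\Delta_h(X,Y)$ are bounded. If $H$ is strictly proper, then $\D[H]=O(\varrho)$ and $h^{-\nu}\re\{\overline{\D[H]}\Delta_h(X,Y)\}=O(\varrho^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=(x^{-1}-1)/h$ be the delta operator. For a Hurwitz matrix $\mathbf A$, put $\mathbf A_h=(e^{\mathbf Ah}-\mathbf I)/h$ and $\bG=(\gamma\mathbf I-\mathbf A_h)^{-1}$. For bounded $\omega$, $\gamma\to\ii\omega$ and $\bG\to(\ii\omega\mathbf I-\mathbf A)^{-1}$. For $|\omega|\le\pi/h$ we have $|\gamma|\ge2|\omega|/\pi$, $|h\gamma|\le2$ and $h=O(\varrho)$. A Neumann series for large $|\omega|$ then gives
\begin{equation}\label{eq:res}
\bG=O(\varrho),\qquad\gamma\bG=\mathbf I+\mathbf A_h\bG=\mathbf I+O(\varrho).
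\end{equation}
Equation~\eqref{eq:ss} becomes
\begin{equation}\label{eq:Dfast}
\D[H]=H(\infty)+\mathbf c\bG\Big(\big(1+(\nu-1)h\gamma/2\big)\mathbf b+O(h)\Big),
\end{equation}
which proves the assertions about $\D[H]$ alone.

Let $(\mathbf A_1,\mathbf b_1,\mathbf c_1)$ and $(\mathbf A_2,\mathbf b_2,\mathbf c_2)$ realise $\tilde X$ and $\tilde Y$, with the corresponding matrices $\bG_1$ and $\bG_2$. Drive $\tilde Y$ by a held sequence $r$ of finite support, and let $\mathbf z(t)$ be its state. Let $\varepsilon(t)$ be $\mathbf c_2\mathbf z(t)$ minus the held version of its samples. Then $\Delta_h(X,Y)r$ is the sampled response of $\tilde X$ to $\varepsilon$.

Between samples $r^{(\nu)}=0$, so $\mathbf z^{(\nu)}(t_k+t)=e^{\mathbf A_2t}\boldsymbol\zeta_k$ for $0<t<h$, where $\boldsymbol\zeta_k=\mathbf z^{(\nu)}(t_k^+)$. At $t_{k+1}$, $\mathbf z^{(\nu)}$ jumps by $\mathbf b_2$ times the jump of $r^{(\nu-1)}$, which is $h\gamma^\nu r(t_k)$. Hence $\boldsymbol\zeta_k=\gamma^\nu\bG_2\mathbf b_2r(t_k)$. The integral form of the interpolation remainder is
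\begin{equation*}
\varepsilon(t_k+\tau h)=h^\nu\int_0^1k_\nu(\tau,\sigma)\,\mathbf c_2e^{\mathbf A_2\sigma h}\,d\sigma\ \boldsymbol\zeta_k,\qquad0\le\tau<1,
\end{equation*}
where $k_1$ is the indicator of $\sigma<\tau$ and $k_2(\tau,\sigma)=\tau\sigma-\min(\tau,\sigma)$. Integrating the state equation of $\tilde X$ over one period gives the exact formula
\begin{equation}\label{eq:Deltafast}
\begin{aligned}
\Delta_h(X,Y)&=h^\nu\gamma^\nu\,\mathbf c_1\bG_1\mathbf K_h\bG_2\mathbf b_2,\\
\mathbf K_h&=\int_0^1\!\!\int_0^1k_\nu(\tau,\sigma)\,e^{\mathbf A_1(1-\tau)h}\mathbf b_1\mathbf c_2e^{\mathbf A_2\sigma h}\,d\sigma\,d\tau .
\end{aligned}
\end{equation}
The integral of $k_\nu$ is $\kappa_\nu$, so $\mathbf K_h=\kappa_\nu\mathbf b_1\mathbf c_2+O(h)$. This completes Statement~1. By~\eqref{eq:res}, $h^{-\nu}\Delta_h(X,Y)=O(\varrho^{2-\nu})$, which leaves only the last bound for $\nu=2$.

In that case, \eqref{eq:res} and~\eqref{eq:Deltafast} give $h^{-2}\Delta_h(X,Y)=\mathbf c_1\mathbf K_h\mathbf b_2+O(\varrho)$. The first term is real, so $h^{-2}\im\Delta_h(X,Y)=O(\varrho)$. For $|\omega|\ge1$, \eqref{eq:res} and~\eqref{eq:Dfast} give $\D[H]=\mathbf c\mathbf b(\gamma^{-1}+h/2)+O(\varrho^2)$. The number $\gamma^{-1}+h/2=\frac h2\frac{1+x}{1-x}$ is purely imaginary. Hence $\re\D[H]=O(\varrho^2)$, and this bound is trivial for $|\omega|\le1$. Consequently,
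\begin{equation*}
\re\{\overline{\D[H]}\Delta_h(X,Y)\}=\re\D[H]\,\re\Delta_h(X,Y)+\im\D[H]\,\im\Delta_h(X,Y)=O(h^2\varrho^2).\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{9}

\bibitem{Pan2021}
S.~Pan, J.~S. Welsh, R.~A. Gonz\'alez, and C.~R. Rojas, ``Consistency analysis of the closed-loop SRIVC estimator,'' arXiv:2103.12338, 2021.

\bibitem{Gonzalez2024}
R.~A. Gonz\'alez, S.~Pan, C.~R. Rojas, and J.~S. Welsh, ``Consistency analysis of refined instrumental variable methods for continuous-time system identification in closed-loop,'' \emph{Automatica}, vol.~166, 2024.

\bibitem{Pan2020}
S.~Pan, R.~A. Gonz\'alez, J.~S. Welsh, and C.~R. Rojas, ``Consistency analysis of the simplified refined instrumental variable method for continuous-time systems,'' \emph{Automatica}, vol.~113, 2020.

\bibitem{Schoukens1994}
J.~Schoukens, R.~Pintelon, and H.~Van hamme, ``Identification of linear dynamic systems using piecewise constant excitations: Use, misuse and alternatives,'' \emph{Automatica}, vol.~30, no.~7, pp.~1153--1169, 1994.

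\bibitem{Soderstrom1983}
T.~S\"oderstr\"om and P.~Stoica, \emph{Instrumental Variable Methods for System Identification}. Springer, 1983.

\bibitem{Astrom1984}
K.~J. {\AA}str\"om, P.~Hagander, and J.~Sternby, ``Zeros of sampled systems,'' \emph{Automatica}, vol.~20, no.~1, pp.~31--38, 1984.

\bibitem{Middleton1990}
R.~H. Middleton and G.~C. Goodwin, \emph{Digital Control and Estimation: A Unified Approach}. Prentice Hall, 1990.

\end{thebibliography}

\end{document}
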